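# How Much Topology Can Constant-Depth Networks and U-Nets See in a Line Drawing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A small feed-forward network can find the inside of one closed curve by counting intersections with a ray. We determine how far such shortcuts extend. To a nonblank line drawing with a fixed number of query pixels we attach a *signature*. It records the numbers of line ends, T-junctions and crossings. If there are no ends or T-junctions, it also records the ray parities of the queries and the Euler number of the set of odd parity. Every topological task that depends only on the signature is solved by a polynomial-size ReLU network with four hidden layers. Assuming that nonuniform TC⁰ differs from NC¹, no other topological task is solved by networks of constant depth, polynomial size and polynomial precision. For U-Net-like networks with bounded kernels, polylogarithmic depth and polylogarithmically many bits per position, the same classification holds unconditionally. Both results allow any promise on the topology of the input. In particular, insideness falls on the hard side once the image may contain one stray stroke or a second, nested curve.

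## 1 Introduction

Many questions in vision are topological: whether a point is enclosed, whether two points belong to one object, whether a contour is closed. Ullman (1984) argued that they call for sequential routines, such as spreading a color through a region. Villalobos et al. (2020; 2021) showed that the insideness of a single Jordan curve needs no such routine. Besides a recurrent Coloring Network, they built a Ray Network with two hidden layers, and they took the single curve as representative of segmentation. Ullman had observed that additional contours mislead the ray test. This leaves open whether some other feed-forward method takes over in richer scenes.

For perceptrons of bounded order on solid figures, Minsky & Papert (1969) showed that essentially the only computable topological predicates are functions of the Euler number. Kuijpers et al. (2000) gave a related classification for first-order logic. For deep networks, the results we know concern individual tasks. Reachability in grid mazes can simulate Boolean formulas (Barrington et al., 1998; Allender et al., 2009), and fixed-depth transformers cannot count the components of an image unless TC⁰ = NC¹ (Liu, 2026).

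In this paper we classify all topological tasks on line drawings for two classes of networks. The first has constant depth and arbitrary connections, and here the classification assumes TC⁰ ≠ NC¹ (Theorem 3). The second consists of pyramids, such as U-Nets, of polylogarithmic depth and word length, and here no assumption is needed (Theorem 4). In both classes, every solvable task is solved by running the ray test, counting local patterns and consulting a table.

The main step is unconditional (Theorem 2). Given *any* two scenes with the same signature and any Boolean formula, we construct a drawing whose pixels are constants or literals. It has exactly the topology of the first scene when the formula is false, and exactly that of the second when it is true. No extra curve or junction appears, so the lower bounds survive every topological promise.

## 2 Topological Tasks

Let $X\in\{0,1\}^{N\times N}$ have a blank border. We regard pixels as lattice points, and join horizontally or vertically adjacent 1-pixels by unit segments. We call $X$, and also the union of these segments, a *line drawing* if $X\neq0$ and $X$ has no isolated 1-pixel and no $2\times2$ block of ones.

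Points of degree 1, 3 and 4 are *ends*, *T-junctions* and *crossings*. We call them *singular* and write $n_1,n_3,n_4$ for their numbers. A *region* is a component of the complement of the drawing. A 0-pixel is *outside* if it lies in the unbounded region, and *inside* otherwise. The Coloring Network computes this distinction on every line drawing.

**Definition 1.** Fix $k\ge0$. A *scene* is a line drawing with distinct 0-pixels $p_1,\dots,p_k$, called *queries*. Two scenes have the same *type* if an orientation-preserving homeomorphism of the plane carries one drawing to the other and matches the queries in order. A *task* is a function $f$ from a set of types to $\{0,1\}$. A network *solves* $f$ at size $N$ if it returns the right value on every $N\times N$ scene whose type is in the domain of $f$.

The domain expresses a promise, such as "there is exactly one Jordan curve". Queries are supplied as indicator images. Reading a segmentation map at one pixel corresponds to $k=1$.

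**Definition 2.** A *constant-depth family* has one network for each $N$ and can be simulated in nonuniform TC⁰, that is, by threshold circuits of constant depth and polynomial size.

This includes ReLU networks of constant depth and polynomial size whose weights have polynomially many bits (Chandra et al., 1984). It also includes fixed-depth transformers of logarithmic precision (Merrill & Sabharwal, 2023).

**Definition 3.** Fix a kernel radius $\kappa\ge2$. A *pyramid network* has an input layer of stride 1 and $D$ further layers. A layer of stride $\lambda$, a power of two, stores a word of $b$ bits at each pixel whose coordinates are both congruent to 1 modulo $\lambda$. This word is an arbitrary function of the words within distance $\kappa\lambda$ in earlier layers of stride $\lambda/2$, $\lambda$ or $2\lambda$. The output is one designated bit.

This includes finite-precision U-Nets (Ronneberger et al., 2015) and their unrolled recurrent versions, with $b$ the number of channels times the precision.

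## 3 The Signature Neural Network

### 3.1 The Signature

Call a drawing *even* if $n_1=n_3=0$. Its regions then have a unique coloring $\rho\in\{0,1\}$ that changes across every segment and is 0 on the unbounded region. The closure of the regions with $\rho=1$ is the *shaded set*. Let $\chi$ be its Euler number, the number of its components minus the number of its holes.

**Definition 4.** The *signature* of a scene is

$$
\begin{cases}
(n_1,n_3,n_4) & \text{if the drawing is not even},\\
(0,0,n_4;\ \chi;\ \rho(p_1),\dots,\rho(p_k)) & \text{if it is even}.
\end{cases}
$$

The signature depends only on the type. In an even drawing, the color of the unit square with upper left corner $(m,n)$ is

$$
\rho_{m,n}=\sum_{j>n}X_{m,j}X_{m+1,j}\bmod 2, \tag{1}
$$

because the sum counts the segments met by a rightward ray from its center. This is the formula of Villalobos et al. (2020). A query at $(m,n)$ has color $\rho_{m,n}$. Also $\chi=V-E+F$, where $V,E,F$ count the lattice points, unit segments and unit squares in the shaded set.

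### 3.2 Signature Network

Suppose that $f$ depends only on the signature. Any function of an integer in a range of length $R$ is an affine combination of $O(R)$ ReLU units. We use four hidden layers, carrying earlier values forward as needed.

1. The first computes the products in (1) as $[X_{m,j}+X_{m+1,j}-1]_+$. It also detects the singular points, from five times each pixel plus the sum of its four neighbors.
2. The second computes the parities $\rho_{m,n}$. These two layers contain the Ray Network.
3. The third tests whether each lattice point and unit segment belongs to a shaded square, using $1-[1-\sum\rho]_+$. It also multiplies $\rho$ by the query indicators.
4. The quantities $n_1,n_3,n_4,\chi,\rho(p_i)$ are now affine in the computed units. We pack them into one integer of size $N^{O(1)}$, and the fourth layer looks up $f$. The table ignores $\chi$ and $\rho$ when $n_1+n_3>0$.

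A pyramid does the same in three passes. Identify each position with its unit square. The first pass runs from fine to coarse. It stores the parity of the number of segments crossed on the way to the next position to the right, and likewise downward. Each parity is the sum of two finer ones.

The second pass starts from the unshaded square $(1,1)$ and runs from coarse to fine. It obtains each color from a coarser color and at most two stored parities. The third pass adds up the local counts and applies the table. We have proved the following.

**Theorem 1.** *A task that depends only on the signature is solved at every size $N$ by a ReLU network with four hidden layers, $N^{O(1)}$ neurons and $O(\log N)$-bit weights. It is also solved by a pyramid network with $D,b=O(\log N)$.*

## 4 The Switching Drawing

Fix two types $\tau_0,\tau_1$ with the same signature. Constants may depend on them. Until Section 4.4 we work with polygonal pictures in the plane, whose types are defined as before. Appendix A lists the standard facts that we use.

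### 4.1 A Common Frame

We first confine the difference between the two scenes to a square without singular points.

**Lemma 1.** *There are representatives of $\tau_0,\tau_1$ and a closed square $B$ with the following properties.*

1. *The representatives, including their queries, coincide outside the interior of $B$.*
2. *The square contains no query or singular point. Both drawings cross $\partial B$, and do so transversally.*
3. *The pieces into which each drawing cuts $B$ can be two-colored, with the color changing across the drawing, so that the colorings agree on $\partial B$ and their closed shaded sets satisfy $\chi(A_0)=\chi(A_1)$.*

*Proof.* In each scene, let $u_1,\dots,u_m$ list the queries in order, then the crossings, the T-junctions and the ends. If the list is empty, temporarily add an outside query to both scenes.

A *spine* is a simple polygonal curve that comes from $u_0=\infty$, visits these points in order and stops at $u_m$. Elsewhere it meets the drawing in finitely many transversal intersections. At a singular $u_i$ with $i<m$, it enters and leaves through the same sector between consecutive edges, keeping all edges on its left. Let $c_i$ count the intersections strictly between $u_{i-1}$ and $u_i$. An initial portion of a spine does not disconnect the plane, so a spine can be built step by step with any choice of sectors.

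Remove a thin neighborhood of the spine and the exterior of a large disc. What remains is a closed topological disc $B$. In it the drawing consists of disjoint closed curves and arcs with both ends on $\partial B$. Each of these separates $B$, so there is a unique two-coloring that leaves the piece along the large circle unshaded. The pieces correspond to the components of the complement of the drawing and spine together. The Euler number $\chi(A)$ of the shaded set is the sum of the Euler numbers of the shaded pieces.

The removed part contains the queries, a star at each singular point, and $c_i$ short arcs across the $i$th portion of the spine. Up to orientation-preserving homeomorphism, it is determined by the degrees and the $c_i$. Suppose the counts $c_i$ agree for the two scenes. Then the homeomorphism between the removed parts extends over the discs and matches the colors on their boundaries. A further homeomorphism makes $B$ a square. It therefore suffices to find spines with equal positive counts and equal $\chi(A)$.

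To *drag* the spine along an arc that starts on it and otherwise avoids it, replace a short stretch of the spine by the boundary of a thin neighborhood of the arc. Take an arc that starts on the $i$th portion, avoids all $u_j$, and stops at its first meeting with the drawing. Dragging along it increases $c_i$ by 2 and changes no other count. Hence counts of equal parity can be raised to a common positive value.

*Even drawings.* Choose an unshaded sector at every crossing. The parity of $c_i$ is the difference of the colors at the ends of the $i$th portion, so the signature determines it. Equalize the counts by dragging. The coloring of $B$ is the restriction of $\rho$, and

$$
\chi=\chi(A)+\chi(A')-\chi(A\cap A'),
$$

where $A'$ is the shaded set outside the interior of $B$. The left side and the last two terms agree for the two scenes. Hence $\chi(A)$ agrees too.

*Other drawings.* Now $u_m$ has odd degree. While building the spine, we can make $c_i$ even for every $i<m$. Indeed, dragging the $i$th portion along an arc to $u_m$, and so around $u_m$, adds $\deg u_m$ plus an even number of intersections. Complete the spines and equalize these counts.

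Near $u_m$, the spine splits its sector into two halves. They have opposite colors in $B$, because going around $u_m$ from one to the other crosses an odd number of edges. A *turn* reroutes the last stretch of the spine across one of the two sides of the sector, so that it reaches $u_m$ from just beyond that edge. This increases $c_m$ by 1.

A turn changes the existing pieces only by trimming or extending a corner, so their Euler numbers and colors are preserved. It creates one new piece, a small disc between the crossed edge and the end of the spine. Across that edge, the new disc faces the half-sector from which the spine turned away, and so has the opposite color. Thus one of the two possible turns increases $\chi(A)$ by 1, and the other leaves it unchanged.

Use turns to give $c_m$ a common positive value. Then turn both spines simultaneously, increasing only the smaller value of $\chi(A)$, until the two values agree. □

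The turn explains why a single point of odd degree removes the Euler number from the signature.

### 4.2 Switches

Choose a *terminal* in each shaded arc of $\partial B$, away from the corners. Consider a plane graph $G\subset B$ that meets $\partial B$ exactly in the terminals, each of degree one. Thicken $G$ so that it meets $\partial B$ in the shaded arcs. Join the outline of the thickening inside $B$ to the common drawing outside $B$. The type of the result is the *type of $G$*.

This type is unchanged by isotopy, by subdivision, by contracting an interior edge with distinct ends, and by adding or removing a *dangling* edge, meaning one that ends at a non-terminal leaf.

In a *labeled graph* $H$, each edge is either permanent or labeled by a Boolean formula. For an assignment $x$, the graph $H(x)$ retains all vertices, all permanent edges, and the edges with true labels. A *switch* is a vertex, its *center*, with two incident edges, its *legs*, labeled $\psi$ and $\neg\psi$. A *switch graph* is a labeled graph whose labeled edges are partitioned into the legs of switches with distinct centers.

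We can *shorten* a labeled edge by subdividing it and making all but one part permanent. When the label is false, this adds only dangling edges.

**Lemma 2.** *There is a switch graph $H$ of maximum degree at most three, with labels $y$ and $\neg y$, such that $H(0)$ has type $\tau_0$ and $H(1)$ has type $\tau_1$.*

*Proof.* **Step 1 (Overlay the scenes).** Write $A_0,A_1$ as thickenings of graphs $G_0,G_1$ that share a short segment at each terminal. Take their union, add arcs to make it connected, and subdivide to obtain a plane graph $U$.

Extend each $G_j$ to a spanning subgraph $U_j$ of $U$ by repeatedly adding an edge from a present vertex to an absent one. This preserves its type and Euler number. Since $U_0,U_1$ have the same vertices and $\chi(A_0)=\chi(A_1)$, they have equally many edges.

Make their common edges permanent. Label the edges only in $U_1$ by $y$, label those only in $U_0$ by $\neg y$, and delete the rest. The two labels occur equally often. Shorten every labeled edge to its middle third, so that these edges are pairwise disjoint.

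**Step 2 (Connect opposite labels).** Pair each $y$-edge $e$ with a $\neg y$-edge $e'$. Join an endpoint of $e$ to an endpoint of $e'$ by a simple arc in the interior of $B$. The arc may cross permanent edges transversally. Otherwise it avoids the vertices, the labeled edges and the earlier arcs. Such an arc exists because finitely many disjoint closed arcs do not disconnect an open disc.

Let $v_0,\dots,v_r$ be its endpoints and crossings in order, starting at $e$, and make them vertices. Insert a vertex $w_i$ between $v_{i-1}$ and $v_i$. Label $v_{i-1}w_i$ by $\neg y$ and $w_iv_i$ by $y$. For either value of $y$, every $w_i$ is a leaf, so both types are preserved. Every $v_i$ is now the center of a switch, with $e$ a leg of $v_0$ and $e'$ a leg of $v_r$.

**Step 3 (Reduce the degrees).** For $0<i<r$, picture $v_i$ with permanent edges to the north and south, its $y$-leg to the west, and its $\neg y$-leg to the east. Replace it by a small four-cycle with vertices $\mathsf N,\mathsf E,\mathsf S,\mathsf W$, which inherit these edges. Make $\mathsf{NW}$ and $\mathsf{NE}$ permanent. Label $\mathsf{WS}$ by $\neg y$ and $\mathsf{ES}$ by $y$.

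For either value of $y$, the cycle becomes a path through its four vertices, which contracts back to $v_i$. The vertices $\mathsf W$ and $\mathsf E$ are centers of switches and have degree three. Any remaining vertex of larger degree meets only permanent edges, and we expand it into a permanent tree of maximum degree three. □

### 4.3 Formulas

Our formulas have binary AND and OR gates, with literals at the leaves. Negations are moved to the leaves by De Morgan's laws. The next step adapts the planar simulation of formulas used for grid reachability (Barrington et al., 1998; Allender et al., 2009).

**Lemma 3.** *For every formula $\varphi$ with $s$ leaves, there is a switch graph $H_\varphi$ with $O(s)$ axis-parallel edges, whose labels are literals, such that $H_\varphi(x)$ has type $\tau_{\varphi(x)}$ for every $x$.*

*Proof.* Redraw $H$ with axis-parallel segments, placing all centers on one vertical line. Let each $y$-leg leave to the right and each $\neg y$-leg leave vertically, up or down as the cyclic order requires. Shorten all legs to a common small length.

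The legs of each switch are now two sides of a square, its *cell*. The interiors of the cells are disjoint from one another and from the graph. Substitute $\varphi$ for $y$.

If a switch is not labeled by literals, one of its legs has a label $\psi=\alpha\wedge\beta$. Choose local coordinates in which that leg joins $(0,0)$ to $(2,0)$, and the other joins $(0,0)$ to $(0,2)$. Make the following replacement. Stars mark centers, and unlabeled edges are permanent.

```
(0,2) o                     (0,2) o
      |                           |
   ¬ψ |             ==>     (0,1) o-----o (1,1)
      |                        ¬α |     | ¬β
(0,0) *-----------o         (0,0) *-----*-----o
            ψ   (2,0)                α     β  (2,0)
```

The four possibilities are as follows.

| $(\alpha,\beta)$ | Path from $(0,0)$ | Dangling part |
|---|---|---|
| $(1,1)$ | the old $\psi$-leg | $(0,2),(0,1),(1,1)$ |
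| $(1,0)$ | through $(1,0),(1,1),(0,1)$ to $(0,2)$ | none |
| $(0,1)$ | the old $\neg\psi$-leg | $(0,1),(1,1)$ and $(2,0),(1,0)$ |
| $(0,0)$ | the old $\neg\psi$-leg | $(0,1),(1,1),(1,0)$ |

In the second case, the path is isotopic to the old $\neg\psi$-leg across an empty square. Thus the type is preserved for every assignment.

The new cells are $[0,1]^2$ and $[1,2]\times[0,1]$. Their interiors are empty and disjoint, so we can continue. Each original switch needs $s-1$ replacements, and each replacement adds a constant number of edges. □

### 4.4 Pixels

Shorten each labeled edge of $H_\varphi$ to its middle third. Choose $\varepsilon$ smaller than one tenth of every nonzero difference between coordinates of vertices and sides of $B$. Thicken $H_\varphi(x)$ by $\varepsilon$ in the maximum norm, and take its outline in $B$. Redraw the common exterior with $O(1)$ axis-parallel segments, sliding its ends along $\partial B$ to meet this outline. The resulting picture has type $\tau_{\varphi(x)}$.

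Each labeled edge affects just one thin rectangle. The outline contains the two sides parallel to the edge when its literal is true, and the other two sides when it is false. These rectangles are disjoint, and nothing else depends on $x$.

List the horizontal coordinates of the queries and of the endpoints of all possible segments. There are $O(s)$ of them. Send them to any increasing sequence of even integers strictly between 1 and $N$, and do the same vertically. These maps extend to a homeomorphism of the plane.

Set a pixel to 1 exactly when it lies on the drawing. Because all segment endpoints have even coordinates, adjacent 1-pixels are joined in the drawing, and no $2\times2$ block of ones occurs. The image therefore represents exactly this drawing. Pixels in the relative interiors of the sides of the thin rectangles are literals, and all others are constants. This completes the construction.

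**Theorem 2.** *Let $\tau_0,\tau_1$ have the same signature. There is a constant $C$ such that, for every formula $\varphi$ with $s$ leaves and every $N\ge Cs$, one can construct in time polynomial in $N$ an $N\times N$ array of constants and literals, with fixed query pixels, that under every assignment $x$ is a scene of type $\tau_{\varphi(x)}$.*

## 5 The Limits of the Two Network Classes

Suppose that a task $f$ does not depend only on the signature. Then its domain contains types $\tau_0,\tau_1$ with the same signature and with $f(\tau_j)=j$. We apply Theorem 2 to this pair.

### 5.1 Constant-Depth Networks

By Theorem 2, a constant-depth family solving $f$ would evaluate every polynomial-size formula. The standard randomization of group products (Kilian, 1988) shows that even a small advantage over guessing has this consequence.

Fix a five-cycle $\pi\in S_5$. The predicate $g_1\cdots g_q=\pi$ has formulas of size $q^{O(1)}$, obtained by multiplying along a balanced tree. Choose $q=\lfloor N^a\rfloor$, with $a>0$ small enough that the formula has at most $\sqrt N$ leaves for large $N$. Define a distribution $\mathcal D_N$ by choosing a fair bit $j$, choosing a uniform tuple with product $\pi^j$, and applying Theorem 2. The resulting scene has label $j$.

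Suppose a constant-depth family has accuracy at least $1/2+N^{-c}$ on $\mathcal D_N$ for all large $N$. Its acceptance probabilities for $j=1$ and $j=0$ then differ by at least $2N^{-c}$.

Take any language in NC¹ and an input length $n$. By Barrington's theorem, for some $N=n^{O(1)}$ there is a tuple $(g_1,\dots,g_q)$, each entry depending on at most one input bit, whose product is $\pi$ on accepted inputs and the identity otherwise. Replace $g_i$ by

$$
r_{i-1}^{-1}g_ir_i,
$$

where $r_0=r_q$ is the identity and the other $r_i$ are independent and uniform. The new tuple is uniform among those with the same product.

Run the network on $\lceil nN^{2c}\rceil$ independently randomized copies. Threshold the average output midway between the two acceptance probabilities. By Hoeffding's inequality, the error probability is at most $e^{-2n}<2^{-n}$. Some fixed choice of the randomness therefore works for all $2^n$ inputs. With that choice, every pixel depends on at most one input bit, so the language is in TC⁰. Together with Theorem 1, this proves the first classification.

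**Theorem 3.** *Assume that nonuniform TC⁰ differs from NC¹. A task is solved by a constant-depth family if and only if it depends only on the signature. For every other task there are efficiently samplable distributions $\mathcal D_N$, supported on two types in its domain, such that for every constant-depth family and every $c>0$, the accuracy is below $1/2+N^{-c}$ for infinitely many $N$.*

Insideness is computable in logarithmic space (Reingold, 2008). Removing the assumption would therefore show that logarithmic space is not contained in TC⁰.

### 5.2 Pyramid Networks

For pyramids we use a communication argument, in the spirit of the data-movement bounds of Miller & Stout (1987). For $q$ a power of two, let

$$
\varphi_q(x,z)=\bigvee_{i=1}^q(x_i\wedge z_i),
$$

with the OR gates forming a complete binary tree.

**Lemma 4.** *There is a constant $C'$ such that, for $N\ge C'q$, the array for $\varphi_q$ can be chosen with all $x$-literals in its leftmost third and all $z$-literals in its rightmost third.*

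*Proof.* In Lemma 3, all initial cells have the same horizontal range, say $[0,1]$. Throughout the construction, each center is on the left side of its cell, and the horizontal leg carries a subformula of $\varphi_q$. Expanding an OR gives two cells over the left half of the old horizontal range. Expanding an AND gives one over the left half and one over the right half.

Put $w=1/(2q)$. All $x$-cells lie over $[0,w]$ and all $z$-cells over $[w,2w]$. After shortening and thickening, the $x$-rectangles have horizontal coordinates at most $2w/3$, and the $z$-rectangles at least $w-\varepsilon$. A vertical line separates them. In Section 4.4, send the $O(q)$ coordinates on its left into the leftmost third, and the others into the rightmost third. □

Suppose a pyramid network solves $f$ at a large size $N$. Let $q$ be the largest power of two with $C'q\le N$. Give $x$ to Alice and $z$ to Bob. Alice then knows the left two thirds of the image, and Bob the right two thirds.

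Put $\Lambda=N/(12\kappa D)$. If $\Lambda<1$, then already $D=\Omega(N)$. Otherwise the players simulate the network while maintaining two conditions:

- Alice knows layer $i$ in columns at most $2N/3-2\kappa\Lambda i$, and Bob knows it in columns greater than $N/3+2\kappa\Lambda i$.
- Both know every completed layer of stride greater than $\Lambda$.

Since $2\kappa\Lambda D=N/6$, their ranges always cover the image. A layer of stride at most $2\Lambda$ reads within distance $2\kappa\Lambda$, so each player can compute the required part. If its stride exceeds $\Lambda$, they exchange its words, using at most $b(12\kappa D+1)^2$ bits. A layer of stride greater than $2\Lambda$ reads only layers that both know.

They therefore evaluate $\varphi_q$ with $O(D^3b)$ bits. This function is the negation of set disjointness, which requires at least $q=\Omega(N)$ bits. We obtain the second classification.

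**Theorem 4.** *If a task does not depend only on the signature, every pyramid network solving it at size $N$ satisfies $D^3b=\Omega(N)$, with a constant depending on the task and on $\kappa$. Consequently, pyramid networks with polylogarithmic $D$ and $b$ solve exactly the tasks that depend only on the signature.*

### 5.3 Consequences for Segmentation

For any number of disjoint, non-nested Jordan curves, insideness equals $\rho$, so Theorem 1 applies. Each of the following distinctions, in contrast, is between two types with the same signature. The lower bounds of Theorems 3 and 4 apply even if the input is promised to have one of those two types.

| Drawing | Distinction | Common signature |
|---|---|---|
| One Jordan curve and one stray stroke | query inside or outside | $(2,0,0)$ |
| Two regions sharing an edge, as under occlusion | query inside or outside | $(0,2,0)$ |
| Two nested curves | query inside both or outside both | $(0,0,0;0;0)$ |
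| Two curves side by side | two queries inside the same curve or different curves | $(0,0,0;2;1,1)$ |
| Closed curves without queries | one curve or three nested curves | $(0,0,0;1)$ |

The failure can affect almost the whole image. In the first three examples, surround the query by a small empty square and add its corners to the coordinate lists of Section 4.4. When constructing $\mathcal D_N$, place all spare rows and columns inside this square. It then holds a $1-O(N^{-1/2})$ fraction of the pixels, and Section 5.1 applies with any of them as the query. Thus, if TC⁰ ≠ NC¹, every constant-depth segmentation family has expected pixel accuracy below 51% for infinitely many $N$.

The construction also extends the theorem of Minsky and Papert to deep networks. A *solid figure* is a nonempty union of pixel squares whose boundary consists of disjoint Jordan curves.

**Corollary 1.** *Assume that nonuniform TC⁰ differs from NC¹. A topological predicate of solid figures, under any topological promise, is computed by a constant-depth family if and only if it depends only on the Euler number.*

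*Proof.* The Euler number is a sum of local counts, which gives one direction. For the other, apply Theorem 2 to the boundaries of two figures with equal Euler number and different labels. Set a pixel to 1 when it lies in the shaded set. A thin rectangle is filled exactly when its literal is true, so the pixels remain constants or literals. The resulting figure is the shaded set thickened by half a pixel, which has the same topology because all corners have even coordinates. A network for the predicate would therefore evaluate every polynomial-size formula. □

## 6 Conclusion

The Ray Network and the Coloring Network agree on a single Jordan curve, but the two methods have very different reach. Ray parity and local counting give all the topology of a line drawing that polylogarithmic pyramids can compute. If TC⁰ ≠ NC¹, the same is true of constant-depth families. One stray stroke puts insideness beyond this boundary, while the Coloring Network remains correct.

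The lower bounds are asymptotic and use constructed drawings. They do not cover networks of growing depth with long-range connections at full resolution. They also leave open which of the solvable tasks gradient descent learns in a form that generalizes to all drawings.

## A Standard Facts Used in the Proofs

### A.1 Plane Topology

All objects are piecewise linear, and a *thickening* is a regular neighborhood (Rourke & Sanderson, 1972).

1. A homeomorphism between the boundaries of two discs extends to the discs.
2. A compact planar surface is a union of discs and bands, and hence a thickening of a graph. Finitely many boundary points can be joined to this graph by disjoint arcs through a collar. The Euler number of the surface is the number of vertices minus the number of edges.
3. Thickenings of a graph are unique up to isotopy. Subdivision, dangling edges and contraction of an interior edge with distinct ends do not change their isotopy class.
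4. A finite plane graph of maximum degree at most four can be made axis-parallel by an isotopy and subdivision. One may prescribe distinct positions for its interior vertices, and directions for their edges consistent with the cyclic orders. To do this, move and rotate small discs around the vertices, and then approximate the remaining arcs by staircases.

### A.2 Complexity

Nonuniform NC¹ is the class of languages with polynomial-size Boolean formulas. It contains nonuniform TC⁰.

**Barrington (1989).** Fix a five-cycle $\pi\in S_5$. For every language in NC¹ and every input length, there is a polynomially long sequence of elements of $S_5$, each determined by one input bit, whose product is $\pi$ on members of the language and the identity on nonmembers. The sequence can be lengthened by appending identities.

**Set disjointness (Kushilevitz & Nisan, 1997).** If Alice holds $x\in\{0,1\}^q$ and Bob holds $z\in\{0,1\}^q$, every deterministic protocol deciding whether some $i$ has $x_i=z_i=1$ exchanges at least $q$ bits on some input.
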